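\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\defn}[1]{\textbf{#1}}
\newcommand{\OPDL}{\ensuremath{\mathsf{OPDL}}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\Dtwo}{\ensuremath{\boldsymbol{\Delta}^0_2}}
\newcommand{\pri}{\mathsf{pri}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\pn}{\mathsf{pn}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\pq}{\mathsf{q}}
\newcommand{\ps}{\mathsf{r}}
\newcommand{\nil}{\mathbf{0}}
\newcommand{\defeq}{\stackrel{\mathsf{def}}{=}}
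\newcommand{\cond}[3]{\mathsf{if}\ #1\ \mathsf{then}\ #2\ \mathsf{else}\ #3}

\title{On the Equivalence of Deterministic Weak Multitape Automata\\
and of Tail-Recursive Choreographies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Programs that execute out of order are hard to compare, since equality of regular programs modulo commutations is undecidable. Over finite words, determinism removes this obstacle: by a theorem of Harju and Karhum\"aki, equivalence of deterministic multitape automata is decidable. Protocols, however, often run forever, and over infinite words the same problem is undecidable under B\"uchi acceptance.

We prove that equivalence of two deterministic parity multitape automata is decidable whenever one of them accepts a set that is both $F_\sigma$ and $G_\delta$. This includes weak automata, where runs are not required to consume every tape. The algorithm uses polynomial space, and polynomial time for a fixed number of tapes.
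We deduce that trace equivalence of tail-recursive symbolic choreographies, without process spawning, is decidable in polynomial space. Neither termination nor projectability is assumed.
In operational propositional dynamic logic, with uninterpreted labels and modalities ranging over all finite executions, this decides whether two such choreographies define the same modality. In contrast, implication between these modalities is not recursively enumerable, and neither is equivalence if only terminated executions count.
\end{abstract}

\section{Introduction}\label{sec:intro}

Dynamic logic describes a program $\alpha$ through formulas $[\alpha]\phi$, which assert that $\phi$ holds after each execution of $\alpha$. Two programs with the same traces can be exchanged in any such formula, so comparing sets of traces is the first decision problem that the logic raises.

Acclavio, Montesi and Peressotti~\cite{AMP} introduced \emph{operational propositional dynamic logic} (\OPDL), whose programs obtain their traces from an arbitrary operational semantics. One of their two case studies is choreographic programming~\cite{Montesi}. A choreography is written as a sequential program, but instructions at different processes may overtake each other, and may even overtake an unresolved conditional. They derive individual equivalences between choreographies, and leave decision problems for the instances of \OPDL{} to future work.

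\paragraph{Commutations and the problem of infinite runs.}
The obstacle that motivates \OPDL{} is that Kleene algebra with commutations is undecidable~\cite{Kozen,AZG}. This is so for every non-transitive commutation relation~\cite{XZKW}. Choreographies have an advantage over general regular programs, since each of their choices is resolved by a test at one process. If the history of each process is written on a separate tape, a tail-recursive choreography resembles a deterministic multitape automaton~\cite{RS}. Harju and Karhum\"aki~\cite{HK} proved that equivalence of these automata is decidable over finite words.\footnote{Li and Stutz~\cite{LiStutz} use multiplicity equivalence of rational trace languages, a relative of this theorem, to decide realizability of unambiguous global protocols. Their protocols denote sets of finite completed words, closed under commutation.}

That theorem does not compare choreographies that never stop. Two equivalent loops may serve their processes at different rates, so that there is no common point at which to cut their runs. Moreover, the theorem fails over infinite words: L\"oding and Spinrath~\cite{LS} showed that equivalence of deterministic B\"uchi automata with two tapes is undecidable. Positive results are known for transducers with a single input stream~\cite{CP,Gire}, and for deterministic weak pushdown automata with a single tape~\cite{LR}. We know of no such result for general deterministic multitape automata, even under safety acceptance.

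\paragraph{Main contributions and structure of the paper.}
We extend the theorem of Harju and Karhum\"aki to infinite words, under the assumption that at least one of the two automata accepts a \Dtwo{} set, that is, a set that is both $F_\sigma$ and $G_\delta$. The other may be any deterministic parity automaton. Deterministic B\"uchi automata accept $G_\delta$ sets, so by~\cite{LS} the assumption cannot be relaxed to the next level of the Borel hierarchy.

After fixing definitions in Section~\ref{sec:prelim}, we prove this result in Section~\ref{sec:inf} (Theorem~\ref{thm:main}). The main step shows that two such automata, if they differ, differ on an ultimately periodic input whose period comes from a computable finite list. Each period is assembled from one short loop of each automaton. In particular, we never search for a loop that the two automata can follow together, which would amount to solving Post's correspondence problem.

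In Section~\ref{sec:chor} we characterise out-of-order execution by the histories of the individual processes. It follows that trace equivalence of tail-recursive symbolic choreographies without spawning is decidable in polynomial space (Theorem~\ref{thm:chor}). We allow silent calls and procedures with process parameters. The problem is \PSPACE-complete if a call may repeat an argument.

In Section~\ref{sec:logic} we draw the consequences for \OPDL, and show that trace inclusion and equality of terminated traces are both undecidable. Section~\ref{sec:concl} lists the cases that our method does not settle.

\section{Preliminary notions on multitape automata}\label{sec:prelim}

We fix a number $k$ of tapes and a finite alphabet $\Gamma$ containing a letter $0$. Tuples of words are concatenated componentwise, and $\sqsubseteq$ is the componentwise prefix order. The set $\Omega=(\Gamma^\omega)^k$ carries the product topology, which is compact and metrisable. All our automata are deterministic.

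\begin{definition}
A \defn{parity automaton} $A$ has a finite set of states and an initial state. Each state $q$ has a tape $\tau(q)\in\{1,\dots,k\}$, a priority $\pri(q)\in\mathbb N$, and a successor $\delta(q,a)$ for each $a\in\Gamma$. In state $q$, the automaton consumes the next letter $a$ of tape $\tau(q)$ and moves to $\delta(q,a)$.

For $t\in\Omega$, we set $A(t)=1$, and say that $A$ \defn{accepts} $t$, if the greatest priority occurring infinitely often in the run on $t$ is even. Otherwise $A(t)=0$. The automaton is \defn{weak} if no transition increases the priority, and \defn{B\"uchi} if its priorities belong to $\{1,2\}$.
\end{definition}

A run may abandon a tape.\footnote{In~\cite{LS}, an accepting run must consume every tape. This is a conjunction of B\"uchi conditions, so the deterministic B\"uchi automata of that paper can be converted to ours. For weak automata the convention matters.}
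The set accepted by a weak automaton is a Boolean combination of the open sets `the run reaches a priority at most $j$'. It is therefore \Dtwo.

A \defn{finite-word automaton} is defined in the same way, except that $\delta$ is partial and priorities are replaced by one final state without successors. It accepts the tuples of finite words read along paths from the initial state to the final state. Each tuple is read by at most one such path. Two automata of the same kind are \defn{equivalent} if they accept the same tuples.

\begin{theorem}[{\cite{HK}; see also \cite[Theorem~2]{Worrell}}]\label{thm:HK}
Two inequivalent finite-word automata with $N$ states in total differ on a tuple of total length less than $N$.
\end{theorem}

\begin{theorem}[\cite{ACM}]\label{thm:ACM}
For each fixed $k$, equivalence of finite-word automata with $k$ tapes is decidable in deterministic polynomial time.
\end{theorem}

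We also consider \defn{succinct} automata of both kinds. Their tapes and letters are listed explicitly, their states are strings of polynomial length, and $\tau$, $\delta$ and $\pri$ are computed in polynomial space from the description of the automaton. Explicitly given automata are a special case.

\section{Equivalence over infinite words}\label{sec:inf}

In this section we prove the following result.

\begin{theorem}\label{thm:main}
There is an algorithm that, given two parity automata at least one of which accepts a \Dtwo{} set, decides whether they are equivalent. The problem is solvable in polynomial space, even for succinct automata. For explicit automata with a fixed number of tapes it is solvable in polynomial time.
\end{theorem}

The hypothesis is a promise, which the algorithm does not check. It holds whenever one of the automata is weak. We first assign ranks to inputs, then use them to find a periodic counterexample, and finally encode the inputs with a given period as finite words.

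\subsection{Ranks}

The following is a pointwise form of Hausdorff's classical analysis of \Dtwo{} sets (see \cite[Section~22]{Kechris}).

\begin{definition}
For $f\colon\Omega\to\{0,1\}$, define sets $D_\alpha$ by transfinite induction. Let $D_0=\Omega$, and take intersections at limit ordinals. Let $t\in D_{\alpha+1}$ if $t$ is a limit of points $s\in D_\alpha$ with $f(s)\neq f(t)$. The \defn{rank} $\rk_f(t)$ is the greatest $\alpha$ with $t\in D_\alpha$, or $\infty$ if $t$ belongs to every $D_\alpha$.
\end{definition}

We place $\infty$ above all ordinals and set $\infty+1=\infty$.

\begin{lemma}\label{lem:rank}
Ranks are well defined and have the following properties.
\begin{enumerate}
\item Every $t$ has a neighbourhood on which $\rk_f\leq\rk_f(t)$.
\item If $t$ is a limit of points $s$ with $\rk_f(s)=\rho$ and $f(s)\neq f(t)$, then $\rk_f(t)\geq\rho+1$.
\item Let $u,v$ be tuples of finite words and let $U$ be open. If $f(us)=g(vs)$ for all $s\in U$, then $\rk_f(us)=\rk_g(vs)$ for all $s\in U$.
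\item If $f^{-1}(1)$ is \Dtwo, then no point has rank $\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
We show by induction that the $D_\alpha$ are closed and decreasing. Limit stages are immediate. If $D_\alpha$ is closed, then $D_{\alpha+1}\subseteq D_\alpha$. Let $t$ be the limit of points $s_j\in D_{\alpha+1}$. If $f(s_j)\neq f(t)$ infinitely often, these points show that $t\in D_{\alpha+1}$. Otherwise almost every $s_j$ is a limit of points of $D_\alpha$ with value different from $f(t)$, and hence so is $t$. Thus $D_{\alpha+1}$ is closed. The first stage that omits a point is a successor, so ranks are well defined.

For (1), take the complement of $D_{\rk_f(t)+1}$, or $\Omega$ if the rank is $\infty$. Item (2) follows from the definition. For (3), the maps $s\mapsto us$ and $s\mapsto vs$ are homeomorphisms from $U$ onto open sets, so induction on $\alpha$ shows that the sets $D_\alpha$ of $f$ and of $g$ have the same preimage in $U$.

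For (4), the sequence stabilises at a closed set $D$, in which every point is a limit of points of $D$ with the other value. Then $D\cap f^{-1}(0)$ and $D\cap f^{-1}(1)$ are disjoint dense $G_\delta$ subsets of $D$. By the Baire category theorem, $D$ is empty.
\end{proof}

\subsection{Loops and periodic counterexamples}

\begin{definition}\label{def:period}
Let $q$ be a state of a parity automaton and $I$ a nonempty set of tapes. A \defn{loop of type $(q,I)$} is a path from $q$ to $q$ that reads exactly the tapes in $I$ and visits no priority greater than $\pri(q)$. If such loops exist, the \defn{canonical} one is the lexicographically least among the shortest. We identify a loop $\lambda$ with the tuple $(\lambda_1,\dots,\lambda_k)$ that it reads.

A \defn{period} for automata $A$ and $B$ is a tuple $z$ obtained from a canonical loop $\lambda$ of either automaton and a canonical loop $\lambda'$ of the other by setting
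\[
z_i=\begin{cases}
\lambda_i&\text{if }\lambda_i\neq\epsilon,\\
\lambda'_i&\text{if }\lambda_i=\epsilon\text{ and }\lambda'_i\neq\epsilon,\\
0&\text{otherwise.}
\end{cases}
\]
\end{definition}

Suppose that each automaton has at most $n$ states. Along a shortest loop, the set of tapes read so far takes at most $k+1$ values, and no state repeats while this set is unchanged. Hence canonical loops have length at most $n(k+1)$. There are at most $2n^24^k$ periods.

\begin{lemma}\label{lem:period}
Let $A$ and $B$ be inequivalent parity automata, and suppose that $A$ accepts a \Dtwo{} set. Then $A(uz^\omega)\neq B(uz^\omega)$ for some period $z$ and some tuple $u$ of finite words.
\end{lemma}
\begin{proof}
Call $t$ a \emph{counterexample} if $A(t)\neq B(t)$. Choose a counterexample $t$ for which the pair $(\rk_A(t),\rk_B(t))$ is lexicographically least. We construct two inputs $t^A$ and $t^B$ of the required form, and show that one of them is a counterexample.

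\emph{Construction.}
For $X\in\{A,B\}$, consider the run of $X$ on $t$. Let $I_X$ be the set of tapes read infinitely often, and let $q_X$ have greatest priority among the states visited infinitely often. Fix a visit to $q_X$ after which only tapes in $I_X$ are read and no priority exceeds $\pri(q_X)$. Let $u^X$ be the tuple read up to that visit. The rest of the run contains a loop of type $(q_X,I_X)$. Let $\lambda^X$ be the canonical loop of this type.

By Lemma~\ref{lem:rank}(1), there is an $m$, greater than the lengths of all components of $u^A$ and $u^B$, such that
\begin{equation}\label{eq:near}
\rk_A(s)\leq\rk_A(t)\qquad\text{and}\qquad\rk_B(s)\leq\rk_B(t)
\end{equation}
whenever $s$ and $t$ have the same first $m$ letters on every tape. Let $v^X$ be the tuple read up to a later visit to $q_X$, chosen so that $|v^X_i|\geq m$ for all $i\in I_X$. Note that $v^X_i=u^X_i$ for $i\notin I_X$. Define
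\[
t^A_i=\begin{cases}
v^A_i(\lambda^A_i)^\omega&\text{if }i\in I_A,\\
v^B_i(\lambda^B_i)^\omega&\text{if }i\in I_B\setminus I_A,\\
\text{the first $m$ letters of $t_i$, followed by $0^\omega$}&\text{otherwise,}
\end{cases}
\]
and define $t^B$ by exchanging $A$ and $B$. Both inputs have the form $uz^\omega$ for a period $z$, and both share their first $m$ letters with $t$ on every tape. They coincide on all tapes outside $I_A\cap I_B$. On $t^X$, the automaton $X$ reads $v^X$ and then repeats $\lambda^X$ forever, so $X(t^X)=X(t)$.

\emph{Comparison of ranks.}
Suppose that neither $t^A$ nor $t^B$ is a counterexample. Then
\begin{equation}\label{eq:values}
B(t^A)=A(t^A)=A(t)\neq B(t)=B(t^B)=A(t^B).
\end{equation}
Write $t^B=u^As$, and consider the inputs
\[
s^j=v^A(\lambda^A)^j s\qquad(j\in\mathbb N).
\]
On a tape $i\notin I_A$ we have $s^j_i=u^A_is_i=t^B_i=t^A_i$. On a tape $i\in I_A$, the words $s^j_i$ converge to $t^A_i$, because $\lambda^A_i$ is nonempty. Hence $s^j$ converges to $t^A$.

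Both $u^A$ and $v^A(\lambda^A)^j$ are read by paths from the initial state of $A$ to $q_A$. Thus $A$ gives the same answer after them on every continuation. It follows that $A(s^j)=A(t^B)$ and, by Lemma~\ref{lem:rank}(3), that $\rk_A(s^j)=\rk_A(t^B)$. Now Lemma~\ref{lem:rank}(2), together with \eqref{eq:near} and \eqref{eq:values}, gives the first line below. The second follows by the same argument for $B$.
\begin{align}
\rk_A(t^B)+1&\leq\rk_A(t^A)\leq\rk_A(t),\label{eq:A}\\
\rk_B(t^A)+1&\leq\rk_B(t^B)\leq\rk_B(t).\label{eq:B}
\end{align}

\emph{Contradiction.}
By Lemma~\ref{lem:rank}(4), the ranks in \eqref{eq:A} are ordinals. So $\rk_A<\rk_A(t)$ on a neighbourhood of $t^B$. By the choice of $t$, this neighbourhood contains no counterexample, and Lemma~\ref{lem:rank}(3) yields $\rk_B(t^B)=\rk_A(t^B)$.

In particular $\rk_B(t^B)$ is an ordinal, and \eqref{eq:B} gives $\rk_B(t^A)<\rk_B(t)$. On a neighbourhood of $t^A$ we therefore have $\rk_A\leq\rk_A(t)$ and $\rk_B<\rk_B(t)$. This neighbourhood contains no counterexample either, so $\rk_A(t^A)=\rk_B(t^A)$. Altogether,
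\[
\rk_A(t^A)=\rk_B(t^A)<\rk_B(t^B)=\rk_A(t^B)<\rk_A(t^A),
\]
which is impossible.
\end{proof}

\subsection{Reduction to finite words}

Encoding ultimately periodic words as finite words is a familiar device~\cite{CNP}. Here the period is fixed, so it can be stored in the control. Let $\$$ be a new letter.

\begin{lemma}\label{lem:finite}
Given a parity automaton $A$ with $n$ states and a tuple $z$ of nonempty words, one can construct a finite-word automaton $A_z$ with at most $(n+1)\prod_i(|z_i|+1)$ states that accepts
\[
\{(u_1\$,\dots,u_k\$)\mid u\in(\Gamma^*)^k,\ A(uz^\omega)=1\}.
\]
\end{lemma}
\begin{proof}
The automaton stores a state of $A$ and, for each tape $i$, either the mark \emph{open} or a position in $z_i$. Initially all tapes are open. When $A$ needs a letter from an open tape, $A_z$ reads that tape. If it finds $\$$, it closes the tape, stores the first position of $z_i$, and leaves the state of $A$ unchanged. When $A$ needs a letter from a closed tape, it receives the letter at the stored position, which then advances cyclically.

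Moves on closed tapes read no input. They are deterministic and range over a finite set, so we can eliminate them. A maximal sequence of such moves either reaches a request for an open tape or enters a cycle. In the second case, the priorities on the cycle determine whether $A$ accepts. If it rejects, the transition of $A_z$ is undefined. If it accepts, $A_z$ reads each remaining open tape up to its first $\$$ and enters the final state.

The simulation needs at most $n\prod_i(|z_i|+1)$ states. The last phase needs one state for each set of open tapes, and $2^k\leq\prod_i(|z_i|+1)$.
\end{proof}

By Lemmas~\ref{lem:period} and~\ref{lem:finite}, automata $A$ and $B$ as in Theorem~\ref{thm:main} are equivalent if and only if $A_z$ and $B_z$ are equivalent for every period $z$. With Theorem~\ref{thm:HK}, this proves decidability.

\subsection{Complexity}

The automata $A_z$ have exponential size when $k$ is not fixed. We compare them in polynomial space by applying polynomial identity testing one tape at a time, as is done for explicit automata in~\cite{ACDM}. The next lemma is the basis isolation argument of Agrawal, Gurjar, Korwar and Saxena~\cite{AGKS}. We include its proof because we need the explicit form of the weights.

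Identify the letters with $0,\dots,\gamma-1$. For a prime $\pi$ and a word $u$ indexed by an interval of natural numbers, let $w_\pi(u)=\sum_j(u_j\gamma^j\bmod\pi)$.

\begin{lemma}\label{lem:isolation}
Let $n\leq2^e$. For $j<n$ and $a<\gamma$, let $M_{j,a}$ be an $S\times S$ matrix over a field, and let $\Lambda$ be a linear form on such matrices. Suppose that
\[
f(u)=\Lambda(M_{0,u_0}\cdots M_{n-1,u_{n-1}})
\]
is nonzero for some word $u$ of length $n$. Then there are primes $\pi_0,\dots,\pi_e$, bounded by a fixed polynomial in $2^e$, $\gamma$ and $S$, such that the polynomial $\sum_uf(u)\prod_{r=0}^ex_r^{w_{\pi_r}(u)}$ is nonzero.
\end{lemma}
\begin{proof}
For a word $u$ on an interval, let $M_u$ be the corresponding product of matrices. At stage $r=0,\dots,e$ we choose $\pi_r$, and compare words by the \emph{weight} $(w_{\pi_0},\dots,w_{\pi_r})$ in lexicographic order. For each interval $J=[i2^r,(i+1)2^r)\cap[0,n)$ with $i<2^{e-r}$, we construct a set $B_J$ of at most $S^2$ words on $J$. These words have distinct weights, and for every other word $u$ on $J$, the matrix $M_u$ is a linear combination of matrices $M_v$ with $v\in B_J$ strictly lighter than $u$.

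At stage $0$, call every word on $J$ a \emph{candidate}. At a later stage, the candidates are the words of $B_{J'}B_{J''}$, where $J'$ and $J''$ are the two intervals of the previous stage that make up $J$. Weights are additive. Expanding both halves therefore expresses the matrix of any non-candidate through candidates that are strictly lighter already in the first $r$ coordinates.

For distinct candidates $u,v$ on the same interval, the integer $\sum_j(u_j-v_j)\gamma^j$ is nonzero and has absolute value less than $\gamma^n$. There are at most $2^e(\gamma+S^4)^2$ such integers, so some polynomially bounded prime $\pi_r$ divides none of them. The candidates on each interval now have distinct weights. We scan them by increasing weight, and put a word in $B_J$ if its matrix is outside the span of those selected before it. This completes the stage.

After stage $e$, take the lightest $v\in B_{[0,n)}$ with $f(v)\neq0$. It exists because $f$ is not identically zero. Any other word of the same weight has its matrix spanned by those of lighter words of $B_{[0,n)}$, so $f$ vanishes on it. Hence the monomial of $v$ has a nonzero coefficient.
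\end{proof}

\begin{lemma}\label{lem:pspace}
Equivalence of succinct finite-word automata is decidable in polynomial space.
\end{lemma}
\begin{proof}
Let $N=2^e$ bound the total number of states, with $e$ polynomial. Let $F(u)\in\{-1,0,1\}$ be the difference of the characteristic functions of the two automata. By Theorem~\ref{thm:HK}, it suffices to test, for each $d\in\mathbb N^k$ of sum less than $N$, whether $F$ vanishes on the tuples of lengths $d$.

For primes $\pi_{i,r}$, consider the polynomial
\[
G=\sum_{u\text{ of lengths }d}F(u)\prod_{i=1}^k\prod_{r=0}^ex_{i,r}^{w_{\pi_{i,r}}(u_i)}.
\]
Form the acyclic graph whose vertices consist of a state of either automaton and a vector of head positions bounded by $d$. It has at most $S=N^{k+1}$ vertices. Give an edge that reads $a$ at position $j$ of tape $i$ the weight $\prod_rx_{i,r}^{a\gamma^j\bmod\pi_{i,r}}$. Then $G$ is the total weight of the paths from (initial state, $0$) to (final state, $d$) in the first automaton, minus that in the second.

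Suppose that $F(v)\neq0$ for some $v$ of lengths $d$. We claim that $G\neq0$ for suitable primes of polynomial bit length. Define $G_i$ like $G$, but summing over and weighting only the first $i$ tapes, with the others fixed as in $v$. Thus $G_0=F(v)\neq0$ and $G_k=G$. Given $G_{i-1}\neq0$, let $f(u_i)$ be $G_{i-1}$ with $v_i$ replaced by $u_i$. Cutting paths at the edges that read tape $i$ puts $f$ in the form of Lemma~\ref{lem:isolation}, over the field of rational functions in the variables already used. That lemma supplies primes for which $G_i\neq0$, which proves the claim.

The algorithm enumerates $d$ and the primes. The polynomial $G$ has polynomially many variables, exponential degree, and coefficients of absolute value at most $\gamma^N$. If $G\neq0$, then some prime $P$ of polynomial bit length exceeds its degree and does not divide all its coefficients. In that case $G$ is nonzero at a point over $\mathbb F_P$. We enumerate these primes and points as well.

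Finally, all paths under consideration have the same length, which is less than $N$. Their total weight modulo $P$ is computed by halving the length recursively and summing over the middle vertex. This takes polynomial space.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We compare $A_z$ and $B_z$ for every period $z$. For explicit automata and fixed $k$, there are polynomially many periods, and the automata $A_z$ and $B_z$ are constructed in polynomial time. Theorem~\ref{thm:ACM} then applies.

In the succinct case, we represent a period by the two loop types that define it. Whether a partial path can be completed to a loop of a given type and length is a reachability question in a graph of exponential size. So the length and each letter of $z_i$ can be computed in polynomial space. Moves on closed tapes can be simulated in polynomial space, using a counter to detect a cycle. Hence $A_z$ and $B_z$ are succinct, and Lemma~\ref{lem:pspace} applies.
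\end{proof}

\section{Out-of-order execution meets multitape automata}\label{sec:chor}

\subsection{Syntax and semantics of choreographies}

We use the symbolic choreographies of~\cite{AMP}, with silent calls and process parameters:
\[
C::=\nil\mid I;C\mid\cond{\pp.b}{C_1}{C_0}\mid X(\pp_1,\dots,\pp_m).
\]
Instructions $I$ include assignments, communications, selections, and the tests $\pp.b?$ and $\overline{\pp.b}?$. They are uninterpreted and also serve as labels. Each instruction involves a set $\pn(I)$ of one or two processes, and a test at $\pp$ involves only $\pp$.

There are finitely many definitions $X(y_1,\dots,y_m)\defeq C$, whose bodies are not themselves calls. A body may mention parameters and process names. The grammar allows calls only in tail position, and no process is created during execution.

We identify a choreography with the possibly infinite tree obtained by unfolding its calls. Transitions are those with a finite derivation by the rules of Figure~\ref{fig:sem}.

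\begin{figure}[t]
\[
I;C\xrightarrow{I}C
\qquad
\cond{\pp.b}{C_1}{C_0}\xrightarrow{\pp.b?}C_1
\qquad
\cond{\pp.b}{C_1}{C_0}\xrightarrow{\overline{\pp.b}?}C_0
\]
\[
\frac{C\xrightarrow{\mu}C'\qquad\pn(I)\cap\pn(\mu)=\varnothing}
     {I;C\xrightarrow{\mu}I;C'}
\qquad
\frac{C_1\xrightarrow{\mu}C_1'\qquad C_0\xrightarrow{\mu}C_0'\qquad\pp\notin\pn(\mu)}
     {\cond{\pp.b}{C_1}{C_0}\xrightarrow{\mu}\cond{\pp.b}{C_1'}{C_0'}}
\]
\caption{Out-of-order semantics. The two rules in the second row are the delay rules.}
\label{fig:sem}
\end{figure}

\begin{definition}
A \defn{trace} of $C$ is the word of labels of a finite sequence of transitions from $C$. It is \defn{completed} if the sequence ends in $\nil$. We write $\Tr(C)$ for the set of all traces, and call $C$ and $D$ \defn{trace equivalent} if $\Tr(C)=\Tr(D)$.
\end{definition}

The root of $C$ and the label $\mu$ determine the last rule of a derivation of $C\xrightarrow{\mu}C'$. By induction, $C'$ is unique. Trace equivalence is therefore preserved by transitions with equal labels, and coincides with strong bisimilarity.

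\begin{remark}
In~\cite{AMP}, each process that enters a procedure emits a label carrying its name. We recover that behaviour by starting each body with these labels as instructions. It prevents calls to differently named procedures from being equivalent, however. Silent calls are what allow two different recursive programs to be compared.
\end{remark}

\begin{example}\label{ex:buffer}
Let $I_0$ and $I_1$ be distinct assignments at $\pq$, and let $J$ be an assignment at $\ps$. Define
\begin{align*}
X&\defeq J;\ \cond{\pp.b}{I_1;X}{I_0;X},\\
Y&\defeq J;\ \cond{\pp.b}{Y_1}{Y_0},\\
Y_i&\defeq\cond{\pp.b}{I_i;I_1;Y}{I_i;I_0;Y}\qquad(i=0,1).
\end{align*}
Process $\pp$ can run arbitrarily far ahead of $\pq$, which must then reproduce its outcomes in order. Thus $\Tr(X)$ is not regular. Neither $X$ nor $Y$ terminates, and their unfoldings contain $J$ at different rates. Nevertheless, Proposition~\ref{prop:hist} below shows that they are trace equivalent.
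\end{example}

\subsection{Traces and local histories}

For a finite or infinite word $w$ of labels, let $\pr(w)$ be the tuple whose component at $\pp$ is the subsequence of labels involving $\pp$.

\begin{definition}
An \defn{oracle} $o$ assigns a stream $o_\pp\in\{0,1\}^\omega$ to each process. The oracle $o/\mu$ is obtained by deleting the first bit of $o_\pp$ for every $\pp\in\pn(\mu)$.

The \defn{run} of $C$ under $o$ follows one branch of $C$ in syntactic order. At an instruction it emits that instruction. At a conditional of $\pp$ it takes the branch selected by the first bit of $o_\pp$ and emits the corresponding test. After emitting $\mu$, it continues with the oracle $o/\mu$. If $w$ is the whole word emitted, the \defn{history} $H(C,o)$ is $\pr(w)$.

An oracle \defn{agrees} with $\pp.b?$ if $o_\pp$ starts with $1$, and with $\overline{\pp.b}?$ if $o_\pp$ starts with $0$. It agrees with every other label, and with the empty word. It agrees with $\mu w$ if it agrees with $\mu$ and $o/\mu$ agrees with $w$. We extend $o/w$ to words in the same way.
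\end{definition}

\begin{lemma}\label{lem:step}
Let $C$ be a choreography and $\mu$ a label.
\begin{enumerate}
\item If $C\xrightarrow{\mu}C'$ and $o$ agrees with $\mu$, then $H(C,o)=\pr(\mu)\,H(C',o/\mu)$.
\item If $\pr(\mu)\sqsubseteq H(C,o)$ for every $o$ that agrees with $\mu$, then $C$ has a transition labelled $\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (1) by induction on the derivation. The three axioms are immediate. For a delay rule, let $\nu$ be the label emitted at the root of $C$ under $o$. It shares no process with $\mu$. Hence the root of $C'$ emits $\nu$ under $o/\mu$, and $o/\nu$ agrees with $\mu$. Moreover $o/\nu\mu=o/\mu\nu$ and $\pr(\nu\mu)=\pr(\mu\nu)$. The induction hypothesis for the selected subtree gives the claim.

For (2), cut each branch of $C$ at its first node that involves a process of $\pn(\mu)$. Only other processes take decisions before that node. So every branch of the cut tree is followed by some oracle that agrees with $\mu$. If such a branch were infinite or ended in $\nil$, the histories of the processes in $\pn(\mu)$ would be empty, contrary to the hypothesis. By K\"onig's lemma, the cut tree is finite.

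Under an oracle that agrees with $\mu$ and reaches a given leaf, the label emitted there is first in the history of some process of $\pn(\mu)$. It is therefore $\mu$. Thus an axiom with label $\mu$ applies at each leaf, and the delay rules carry these transitions to the root.
\end{proof}

\begin{proposition}\label{prop:hist}
Let $C$ and $D$ be choreographies.
\begin{enumerate}
\item A word $w$ is a trace of $C$ if and only if $\pr(v)\sqsubseteq H(C,o)$ for every prefix $v$ of $w$ and every oracle $o$ that agrees with $v$.
\item $C$ and $D$ are trace equivalent if and only if $H(C,o)=H(D,o)$ for every oracle $o$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:step}(1), if $C$ reaches $C'$ by the trace $v$ and $o$ agrees with $v$, then
\begin{equation}\label{eq:hist}
H(C,o)=\pr(v)\,H(C',o/v).
\end{equation}
This proves necessity in (1). For sufficiency, let $w=v\mu$, and suppose by induction that $C$ reaches $C'$ by $v$. Every oracle that agrees with $\mu$ has the form $o/v$ for some $o$ that agrees with $w$. By \eqref{eq:hist}, Lemma~\ref{lem:step}(2) applies to $C'$ and $\mu$.

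In (2), equal histories give equal traces by (1). Conversely, let $\Tr(C)=\Tr(D)$ and $C\neq\nil$. Suppose that the run of $C$ under $o$ first emits $\mu$ and moves to $C'$. Then $D\xrightarrow{\mu}D'$ with $\Tr(C')=\Tr(D')$. We claim that
\[
H(D,o)=\pr(\mu)\,H(D',o/\mu).
\]
If $o$ agrees with $\mu$, this is Lemma~\ref{lem:step}(1). Otherwise $C=\mu;C'$, where $\mu$ is a test instruction at some $\pp$. In every trace of $C$, and hence of $D$, the first label involving $\pp$ is then $\mu$. Every finite path from the root of $D$ spells a trace, so no branch of $D$ has a conditional as its first node involving $\pp$. We can therefore flip the first bit of $o_\pp$ without changing $H(D,o)$ or $o/\mu$, and apply Lemma~\ref{lem:step}(1).

Iterating the claim along the run of $C$ gives $H(C,o)\sqsubseteq H(D,o)$. This also holds for $C=\nil$, and symmetry gives equality.
\end{proof}

\subsection{Deciding trace equivalence}

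\begin{theorem}\label{thm:chor}
Trace equivalence of tail-recursive symbolic choreographies, as defined above, is decidable in polynomial space. It is decidable in polynomial time when the number of processes and the number of parameters per procedure are bounded.
\end{theorem}
\begin{proof}
Let $\Gamma$ consist of $0$, $1$, and all instances of the instructions and conditional labels in the input over its process names. There are polynomially many, since a label involves at most two processes.

For a choreography $C$, we build a parity automaton $A_C$ with an oracle tape and a history tape for each process. On oracle tapes, letters other than $0$ are read as $1$. The automaton simulates the run of $C$. Whenever the run emits $\mu$, it consumes one letter from both tapes of each process in $\pn(\mu)$, and checks that the history letters equal $\mu$. A failed check leads to a sink of priority $1$. All other states have priority $2$, including a sink entered at $\nil$.

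The automaton $A_C$ is weak, and it accepts $(o,h)$ exactly when $H(C,o)\sqsubseteq h$. Since $|\Gamma|\geq2$, a tuple of finite or infinite words is determined by its set of infinite extensions. By Proposition~\ref{prop:hist}(2), $C$ and $D$ are trace equivalent if and only if $A_C$ and $A_D$ are equivalent.

A state consists of a subterm of the input, an assignment of processes to its parameters, and a bounded amount of information about the current step. Thus $A_C$ is succinct. Under the stated bounds it has polynomial size and a bounded number of tapes. Theorem~\ref{thm:main} gives both claims.
\end{proof}

\begin{proposition}\label{prop:hard}
If a call may pass the same process for several parameters, trace equivalence is \PSPACE-complete, already with two processes.
\end{proposition}
\begin{proof}
Consider a finite graph with a start vertex and a target, in which every vertex except the target has two outgoing edges. Each edge carries an assignment $y_i:=c$ or a guard $y_i=c$, where $c\in\{0,1\}$. All variables are initially $0$. Reachability of the target along a path whose guards hold is \PSPACE-hard, since the variables can store the tape of a linear bounded automaton.

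Use processes $\pp_0$ and $\pp_1$ as the two values. For each vertex $v$ and each $s\in\{0,1\}$, define a procedure $X_v^s(y_1,\dots,y_m)$. At the target, its body is $\pp_0.x:=s;\nil$. Elsewhere, a conditional at $\pp_0$ selects an outgoing edge, say to $v'$.
\begin{itemize}
\item For an assignment $y_i:=c$, it calls $X^s_{v'}$ with $\pp_c$ in place of $y_i$.
\item For a guard $y_i=c$, it evaluates conditionals on $y_i.b$ and $\pp_c.b$, in this order if $s=0$ and in the opposite order if $s=1$. It then calls $X^{s'}_{v'}$ with unchanged arguments, where $s'$ is the outcome of the conditional written on $y_i$.
\end{itemize}
Run the two procedures of the start vertex under the same oracle, with all arguments equal to $\pp_0$. They follow the same path with the same arguments, and produce the same histories until they reach the target. Equal superscripts remain equal.

At a false guard, $y_i$ and $\pp_c$ are different processes. Both runs take $s'$ from the same bit, so their superscripts become equal. At a true guard, runs with different superscripts take $s'$ from two different bits of one stream, so an oracle can keep them different. Hence the histories differ under some oracle exactly when the target is reachable with all guards true.
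\end{proof}

\section{Decision problems for \OPDL}\label{sec:logic}

We consider Kripke frames in which every label $\mu$, including the labels of tests, denotes an arbitrary relation $\mathfrak m(\mu)$. A word denotes the composition of the relations of its labels.

In~\cite{AMP}, the meaning of a program is given by an unfolding equation, which can have several solutions for recursive programs. We take the meaning generated by finite executions,
\[
\mathfrak m(C)=\bigcup_{w\in L(C)}\mathfrak m(w).
\]
There are two natural choices for $L(C)$. In the \defn{prefix semantics} an execution may stop anywhere, and $L(C)=\Tr(C)$. In the \defn{completed semantics}, $L(C)$ is the set of completed traces. As usual, $[C]\phi$ holds at a world if $\phi$ holds at all its $\mathfrak m(C)$-successors.

\begin{lemma}\label{lem:logic}
In either semantics, the following are equivalent: $[D]\phi\Rightarrow[C]\phi$ is valid for all $\phi$; it is valid when $\phi$ is an atom; $L(C)\subseteq L(D)$.
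\end{lemma}
\begin{proof}
Inclusion gives $\mathfrak m(C)\subseteq\mathfrak m(D)$ in every frame, and hence validity for all $\phi$. If $w\in L(C)\setminus L(D)$, take a simple path labelled $w$, and make an atom false only at its last world. The implication fails at the first world.
\end{proof}

\begin{corollary}
In the prefix semantics, it is decidable in polynomial space whether two tail-recursive symbolic choreographies satisfy $[C]\phi\Leftrightarrow[D]\phi$ for all $\phi$.
\end{corollary}

This follows from Theorem~\ref{thm:chor} and Lemma~\ref{lem:logic}. It extends neither to implications nor to the completed semantics.

\begin{theorem}\label{thm:undec}
For choreographies without parameters, neither of the following relations is recursively enumerable:
\begin{enumerate}
\item inclusion of traces, already with two processes;
\item equality of completed traces, already with three processes.
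\end{enumerate}
\end{theorem}
\begin{proof}
An instance of Post's correspondence problem is a pair of non-erasing morphisms $g,g'\colon\Theta^*\to\Theta^*$. A solution is a nonempty $x$ with $g(x)=g'(x)$. The set of instances without solutions is not recursively enumerable. We adapt the classical encoding of this problem by two-tape automata~\cite{RS}.

Fix a complete binary prefix code for $\Theta\cup\{\$\}$. A process \emph{announces} a letter by evaluating conditionals on a fixed condition $b$ until their outcomes form a codeword. An oracle thus determines finite or infinite words $x$ and $y$, announced by $\pp$ and $\pq$ before their first $\$$.

For choreographies $E_1$ and $E_0$, define $R_g(E_1,E_0)$ as follows. Repeatedly, $\pp$ announces a letter $c$, and $\pq$ announces letters that are compared one by one with $g(c)$. When $\pp$ announces $\$$, the next letter of $\pq$ is compared with $\$$. After a mismatch, the processes that have not yet announced $\$$ take turns announcing letters. Once both have announced $\$$, the choreography continues as $E_1$ if $x\neq\epsilon$ and $y=g(x)$, and as $E_0$ otherwise.

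This requires only finitely many procedures. Because $g$ is non-erasing, both words are announced in full under every oracle, even when one is infinite. So the part of the history due to announcements does not depend on $g$, and the continuation is reached exactly when both words are finite. Let $I$ be a communication between $\pp$ and $\pq$.

For (1), take
\[
C=R_g(I;\nil,\ \nil),\qquad D=R_{g'}(\nil,\ I;\nil).
\]
If there is no solution, then $H(C,o)\sqsubseteq H(D,o)$ for every $o$, and Proposition~\ref{prop:hist}(1) gives $\Tr(C)\subseteq\Tr(D)$. If $x$ is a solution, take an oracle that announces $x$ and $g(x)$. The run of $C$ is a trace that ends in $I$, while $I$ does not occur in the history of $D$. By the same proposition, it is not a trace of $D$.

For (2), let $J$ be an assignment at a third process $\ps$, and put $Z\defeq J;Z$ and $E=R_g(I;\nil,\ I;\nil)$. Take
\begin{align*}
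C&=\cond{\ps.b}{E}{\bigl(\cond{\ps.b}{R_g(I;Z,\ Z)}{R_{g'}(I;Z,\ Z)}\bigr)},\\
D&=\cond{\ps.b}{E}{R_g(Z,Z)}.
\end{align*}
Only the branch $E$ has finite histories. By \eqref{eq:hist}, a trace of either choreography is completed exactly when it has the following form: an interleaving of two finite announcements, followed by $I$, with one label $\ps.b?$ inserted somewhere.

Apply Proposition~\ref{prop:hist}(1) to a word of this form. If $\ps.b?$ precedes $I$, it is a trace of both $C$ and $D$, since the announcements are the same in all branches. If $I$ precedes $\ps.b?$, it is a trace exactly when $I$ occurs whatever $\ps$ decides. This never holds in $D$. It holds in $C$ exactly when $x\neq\epsilon$ and $g(x)=y=g'(x)$. Thus the completed traces are equal if and only if there is no solution.
\end{proof}

\begin{corollary}
In both the prefix and the completed semantics, the valid formulas of \OPDL{} over choreographies are not recursively enumerable.
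\end{corollary}

This follows from Theorem~\ref{thm:undec} and Lemma~\ref{lem:logic}. In particular, the completeness theorem stated in~\cite{AMP} for a Hilbert system cannot be transferred to these models, even after adding a recursively enumerable set of sound axioms and finitary rules.

\section{Conclusion}\label{sec:concl}

We have reduced equivalence of deterministic multitape automata over infinite words to finitely many instances over finite words, provided that one automaton accepts a \Dtwo{} set. Since out-of-order execution is determined by local histories, this decides trace equivalence of tail-recursive symbolic choreographies. The result concerns all traces. Discarding the non-terminating ones makes the problem undecidable, because a branch that never terminates still affects which instructions may overtake a conditional.

Our complexity bounds are not known to be tight for explicit automata with an unbounded number of tapes, or for choreographies whose calls have distinct arguments. Over finite words, Theorem~\ref{thm:HK} gives a $\mathsf{coNP}$ bound~\cite{Worrell}. Our reduction loses this bound because it stores a position in the period of every tape.

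We have also not treated non-tail recursion, nor the process spawning and higher-order composition mentioned in~\cite{AMP}. Each takes the sequential run outside the class of finite automata with finitely many tapes, so both Lemma~\ref{lem:period} and the finite-word comparison would have to be extended.

\begin{thebibliography}{99}

\bibitem{AMP}
M.~Acclavio, F.~Montesi, and M.~Peressotti.
On propositional dynamic logic and concurrency.
arXiv preprint, 2024.

\bibitem{AGKS}
M.~Agrawal, R.~Gurjar, A.~Korwar, and N.~Saxena.
Hitting-sets for ROABP and sum of set-multilinear circuits.
\emph{SIAM Journal on Computing} 44(3), 2015. arXiv:1406.7535.

\bibitem{ACDM}
V.~Arvind, A.~Chatterjee, R.~Datta, and P.~Mukhopadhyay.
Equivalence testing of weighted automata over partially commutative monoids.
In \emph{MFCS},  2021.

\bibitem{ACM}
V.~Arvind, A.~Chatterjee, and P.~Mukhopadhyay.
Trading determinism for noncommutativity in Edmonds' problem.
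In \emph{FOCS}, 2024.

\bibitem{AZG}
A.~Azevedo de Amorim, C.~Zhang, and M.~Gaboardi.
Kleene algebra with commutativity conditions is undecidable.
In \emph{CSL}, 2025.

\bibitem{CNP}
H.~Calbrix, M.~Nivat, and A.~Podelski.
Ultimately periodic words of rational $\omega$-languages.
In \emph{MFPS}, 1993.

\bibitem{CP}
K.~Culik II and J.~Pachl.
Equivalence problems for mappings on infinite strings.
\emph{Information and Control} 49, 1981.

\bibitem{Gire}
F.~Gire.
Two decidability problems for infinite words.
\emph{Information Processing Letters} 22, 1986.

\bibitem{HK}
T.~Harju and J.~Karhum\"aki.
The equivalence problem of multitape finite automata.
\emph{Theoretical Computer Science} 78(2):347--355, 1991.

\bibitem{Kechris}
A.~S. Kechris.
\emph{Classical Descriptive Set Theory}.
Springer, 1995.

\bibitem{Kozen}
D.~Kozen.
Kleene algebra with tests and commutativity conditions.
In \emph{TACAS}, pages 14--33, 1996.

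\bibitem{LiStutz}
E.~Li and F.~Stutz.
Global protocols under rendezvous synchrony: from realizability to type checking.
arXiv:2602.09197, 2026.

\bibitem{LR}
C.~L\"oding and S.~Repke.
Regularity problems for weak pushdown $\omega$-automata and games.
In \emph{MFCS}, 2012.

\bibitem{LS}
C.~L\"oding and C.~Spinrath.
Decision problems for subclasses of rational relations over finite and infinite words.
\emph{Discrete Mathematics and Theoretical Computer Science}, 2019. arXiv:1803.06140.

\bibitem{Montesi}
F.~Montesi.
\emph{Introduction to Choreographies}.
Cambridge University Press, 2023.

\bibitem{RS}
M.~O. Rabin and D.~Scott.
Finite automata and their decision problems.
\emph{IBM Journal of Research and Development} 3(2):114--125, 1959.

\bibitem{Worrell}
J.~Worrell.
Revisiting the equivalence problem for finite multitape automata.
In \emph{ICALP}, 2013. arXiv:1303.6704.

\bibitem{XZKW}
H.~Xu, C.~Zhou, Z.~Kincaid, and D.~Walker.
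Kleene algebra with transitive commutativity conditions.
arXiv:2607.09635, 2026.

\end{thebibliography}

\end{document}
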